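\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\newcommand{\F}{\mathbb F}
\newcommand{\one}{\mathbf 1}
\newcommand{\GL}{\operatorname{GL}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cY}{\mathcal Y}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\ }}{\mbox{\,$\blacksquare$}\par\medskip}
\allowdisplaybreaks

\begin{document}

\title{When Quantum Private Information Retrieval on Forests Achieves the Rate $4/N$}
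\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study quantum private information retrieval (PIR) where the $N$ servers are the vertices of a forest without isolated vertices and each edge carries one message. Every server returns one qudit, whose dimension is a design parameter. Nomeir and Ulukus achieved the rate $3/N$ for forests with at least two trees, and attained the cut-set bound $4/N$ for the single graph $3K_2$. For zero error and a shared state of $N$ qudits, we prove that the capacity equals $4/N$ if and only if $N\ge2t+2$, where $t$ is the number of vertices of the largest tree. When the message length is a whole number of qudits, this determines the best rate of every forest with at least two trees. When fractional lengths are allowed, every forest admits the rate $4/(N+3\sqrt N)$. If, in addition, the shared state may be larger and a vanishing error is tolerated, the capacity is $4/N$ for every forest with at least four trees, and $4/N-\Theta(N^{-2})$ for every forest with one or two trees. Finally, we show that the capacity of $2K_2$ is $3/4$, which completes the case of matchings.
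\end{abstract}

\section{Introduction}\label{sec:intro}

In private information retrieval (PIR) \cite{chor}, a user downloads one of several messages from $N$ servers, and no individual server may learn which one. A scheme is measured by its rate, the size of the desired message divided by the size of the download, and the supremum of the rates is the capacity. For fully replicated messages, the capacity was found in \cite{c_pir}.

Entanglement can lower the download. With super-dense coding \cite{super_dense}, one transmitted qudit conveys two classical symbols. Song and Hayashi \cite{qpir,qtpir} showed that entanglement among the servers alone can give a gain of up to a factor of two in PIR. The stabilizer construction behind such schemes was later abstracted as the $N$-sum box \cite{nsumbox}, and has been applied to linear computation over quantum multiple access channels \cite{yao_sum,Hu2025}.

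In graph PIR \cite{graphbased_pir}, the servers are the vertices of a graph, and each message is stored only at the endpoints of an edge. Classical bounds and some exact capacities appear in \cite{Sadeh2021,kong,gePIR}. Less is known in the quantum setting. The quantum extension of the scheme of Liu, Jia and Jia \cite{Liu2025} has rate $2/N$ on forests; see \cite[Corollary~1]{NU}. The closest work to ours is that of Nomeir and Ulukus \cite{NU}. Using a GHZ state and one qudit per server, they achieve $3/N$ on every forest with at least two trees. A separate construction in \cite{NU} meets the cut-set bound $4/N$ for $3K_2$. We know of no better rate for forests with one qudit per server.

In this paper, we determine exactly which forests meet the cut-set bound with a shared state of $N$ qudits. They are the forests in which every tree has at most $N/2-1$ vertices. For all other forests, including single trees, we prove a strictly smaller upper bound, valid for arbitrary quantum encodings. We also give a scheme, with a fractional message length, whose rate is $(4-o(1))/N$ on every forest. We then allow a larger shared state and a vanishing error, and show that four trees of any sizes suffice for the rate $4/N$, while one or two trees never do.

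All our schemes recover the message from sums over the two sides of the desired edge. This idea comes from the path scheme of \cite{kong} and from \cite[Lemma~2]{NU}, and we hide the queries with random invertible matrices as in \cite{NU}. Our contribution on the achievability side is to construct fixed entangled states that deliver both sums, for both Pauli inputs and for every edge.

Section~\ref{sec:model} describes the model, and Section~\ref{sec:main} states the results and compares them with earlier ones. Section~\ref{sec:scheme} gives the scheme of rate $4/N$, and Section~\ref{sec:example} works through an example. Sections~\ref{sec:all} and~\ref{sec:free} give the other two schemes. The upper bounds are proved in Section~\ref{sec:converse}.

\textit{Notations:} We write $\F_p$ for the field of prime order $p$, $[N]$ for $\{1,\ldots,N\}$, and $\GL_d(\F_p)$ for the invertible $d\times d$ matrices. The indicator vector of a set $\cD$ is $\one_\cD$. For vectors $x_n$ indexed by servers, $x(\cD)=\sum_{n\in\cD}x_n$. A tree is identified with its vertex set. The matching with $m$ edges is $mK_2$, and the path with $n$ vertices is $P_n$.

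\section{Problem Formulation}\label{sec:model}

The storage graph is a forest on the vertex set $V=[N]$,
\begin{align}\label{eq:forest}
G=T_1\sqcup\cdots\sqcup T_c,\qquad c\ge1,\quad |T_j|\ge2,
\end{align}
and $t=\max_j|T_j|$. Throughout, a forest means a graph of this form. Each edge $e=(u_e,v_e)$ has a public orientation and carries a message $W_e$, stored at $u_e$ and $v_e$. Logarithms are to the base $q$, the qudit dimension. The messages are independent and uniform on a set of size $q^L$. The designer chooses the integers $q$ and $q^L$, so $L$ itself need not be an integer. We write $W$ for all messages and $W_{-e}$ for all except $W_e$.

To retrieve $W_\theta$, the user generates classical queries $Q_1^{[\theta]},\ldots,Q_N^{[\theta]}$, independently of $W$. Privacy requires that, for each $n$, the distribution of $Q_n^{[\theta]}$ is the same for all $\theta$.

The servers hold finite-dimensional shares $E_1,\ldots,E_N$ of a fixed state, which does not depend on the messages, the request or the queries. Server $n$ applies to $E_n$ a quantum channel determined by its query and its stored messages. The output $A_n$ has dimension $q$ and is sent to the user, who measures $A_V$ and estimates $W_\theta$. The rate is $R_Q=L/N$.

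We consider two capacities, both under perfect privacy.
\begin{itemize}
\item $C_Q(G)$ is the supremum of the rates of zero-error schemes whose shared state satisfies
\begin{align}\label{eq:budget}
\sum_{n\in V}\log\dim E_n\le N.
\end{align}
This is the entanglement budget of \cite{NU}, where in addition $q$ is a prime and $L$ is an integer.
\item $C_Q^\star(G)$ is the supremum of the limiting rates of sequences of schemes whose error probability tends to zero for every $\theta$, without the constraint \eqref{eq:budget}. Unrestricted prior entanglement is the convention of \cite{qpir,qtpir}.
\end{itemize}
Clearly, $C_Q(G)\le C_Q^\star(G)$.

Our schemes use $p$-dimensional qudits, and $d$ of these count as one qudit of dimension $q=p^d$. For $x,z,y\in\F_p^M$, let $X(x)\ket y=\ket{y+x}$ and $Z(z)\ket y=\omega^{z\cdot y}\ket y$, where $\omega=\exp(2\pi\mathrm i/p)$. By the \emph{state of a subspace} $\cC\subseteq\F_p^M$ we mean the normalization of $\sum_{y\in\cC^\perp}\ket y$. We need the following standard case of the $N$-sum box.

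\begin{lemma}[cf.~\cite{nsumbox}]\label{lem:box}
Suppose $X(x)Z(z)$ is applied to the state of $\cC$. A receiver holding some of the qudits can learn, jointly and with certainty, $f\cdot x$ and $g\cdot z$ for all $f\in\cC$ and $g\in\cC^\perp$ supported on those qudits.
\end{lemma}

Indeed, the operators $Z(f)$ and $X(g)$ commute and fix the initial state. On the encoded state their eigenvalues are $\omega^{f\cdot x}$ and $\omega^{-g\cdot z}$. We call $(x,z)$ the \emph{input}.

\section{Main Results}\label{sec:main}

\begin{theorem}\label{thm:main}
For every forest,
\begin{align}
C_Q(G)=\frac4N\quad\Longleftrightarrow\quad N\ge2t+2.
\end{align}
If $N\ge2t+2$, then for infinitely many primes $p$ there is a zero-error scheme with $L=4$ in which every server holds and sends one qudit, with $q=p$ for even $N$ and $q=p^2$ for odd $N$. If $N<2t+2$, then
\begin{align}\label{eq:strict}
C_Q(G)\le\frac4N-\frac{2t+2-N}{N(t^2+N)}.
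\end{align}
\end{theorem}

Section~\ref{sec:scheme} contains the scheme.

\begin{theorem}\label{thm:all}
For every forest and all integers $m\ge2$, $k\ge1$, $h\ge0$ with $N=mk+h$,
\begin{align}\label{eq:all}
C_Q(G)\ge\frac4{N+m+k+h}.
\end{align}
In particular, $C_Q(G)\ge4/(N+3\sqrt N)$, and $C_Q(G)>3/N$ whenever $N\ge62$.
\end{theorem}

Section~\ref{sec:all} contains the proof.

\begin{theorem}\label{thm:free}
For every forest,
\begin{align}
\frac4{N+4}\le C_Q^\star(G)\le\frac4N.
\end{align}
If $c\ge4$, then $C_Q^\star(G)=\frac4N$. If $c\le2$, then $C_Q^\star(G)\le\frac4N-\frac4{3N^2}$.
\end{theorem}

Section~\ref{sec:free} contains the scheme.

\begin{theorem}\label{thm:matching}
For matchings,
\begin{align}
C_Q(mK_2)=C_Q^\star(mK_2)=\begin{cases}3/4,&m=2,\\2/m,&m\ge3.\end{cases}
\end{align}
These values are unchanged if the answers may have different fixed dimensions and the rate is $L/\sum_n\log\dim A_n$.
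\end{theorem}

Achievability follows from \cite[Theorem~2]{NU} for $m=2$ and from Theorem~\ref{thm:main} for $m\ge3$. The upper bounds in all the theorems are proved in Section~\ref{sec:converse}.

\begin{corollary}[\bf Comparison with the GHZ scheme in \cite{NU}]\label{cor:integer}
Let $c\ge2$. Among zero-error schemes that satisfy \eqref{eq:budget} and have an integer $L$, the best rate is $4/N$ if $N\ge2t+2$, and $3/N$ otherwise.
\end{corollary}

\begin{Proof}
By Theorem~\ref{thm:main}, $L=4$ is optimal in the first case, and $L<4$ in the second. By \cite[Theorem~2]{NU}, $L=3$ is achievable with zero error and an $N$-qudit GHZ state whenever $c\ge2$.
\end{Proof}

\begin{corollary}[\bf Comparison with classical PIR]\label{cor:classical}
Suppose that $G$ has a perfect matching and $N\ge2t+2$. Then $4/N$ is optimal even if the answers may have different fixed dimensions, and it is exactly twice the classical PIR capacity of $G$.
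\end{corollary}

\begin{Proof}
Summing the cut-set bound \eqref{eq:cutset} below over a perfect matching bounds the quantum rate by $4/N$. The classical capacity is at most the reciprocal of the matching number \cite{Sadeh2021}, which gives $2/N$. Downloading the vectors $x_n$ of Lemma~\ref{lem:cuts}, with messages $W_e'$, attains this value.
\end{Proof}

\begin{remark}
The scheme of Theorem~\ref{thm:main} comes from an existence argument that does not bound $p$, whereas the scheme of \cite{NU} works for every prime $p>N$. The schemes of Theorems~\ref{thm:all} and~\ref{thm:free} are explicit.
\end{remark}

\begin{remark}
When $N<2t+2$, we do not determine $C_Q(G)$ exactly, apart from $2K_2$ and the trivial case $K_2$. We also leave open whether $C_Q^\star(G)=4/N$ when $c=3$ and $N<2t+2$.
\end{remark}

\section{Scheme for Theorem~\ref{thm:main}}\label{sec:scheme}

We collect the trees into three or four groups and entangle the groups in pairs. The user measures operators that involve the group of $\theta$ and some other groups. The queries are precoded so that the contribution of each other group sums to zero.

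\subsection{Queries and Encoding}\label{sec:queries}

This subsection is common to all our schemes. Fix a prime $p$ and an integer $d\ge1$, and let $W_e=(W_e',W_e'')$ with $W_e',W_e''\in\F_p^{2d}$. The user selects precoders $M_n\in\GL_d(\F_p)$ as functions of $\theta$. It also draws independent uniform matrices $R_e\in\GL_{2d}(\F_p)$. Let $R_{e,1}$ and $R_{e,2}$ be the first and the last $d$ rows of $R_e$, and put
\begin{align}
B_{u_e,e}=R_{e,1},\qquad
B_{v_e,e}=\begin{cases}R_{e,2},&e=\theta,\\-R_{e,1},&e\ne\theta.\end{cases}
\end{align}
Server $n$ receives the product $M_nB_{n,e}$ for each edge $e\ni n$. It can therefore compute $M_nx_n$ and $M_nz_n$, where
\begin{align}
x_n=\sum_{e\ni n}B_{n,e}W_e',\qquad z_n=\sum_{e\ni n}B_{n,e}W_e''.
\end{align}
Let $\cU_\theta$ and $\cV_\theta$ be the components of $G-\theta$ that contain $u_\theta$ and $v_\theta$.

\begin{lemma}\label{lem:cuts}
These queries are private for any choice of precoders. Moreover, $x(T)=0$ for every tree $T$ not containing $\theta$, and
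\begin{align}
\begin{bmatrix}x(\cU_\theta)\\x(\cV_\theta)\end{bmatrix}=R_\theta W_\theta'.
\end{align}
The same identities hold for $z$ and $W_\theta''$.
\end{lemma}

\begin{Proof}
For every $\theta$, the matrices $M_nB_{n,e}$, $e\ni n$, are independent and uniform among the $d\times2d$ matrices of rank $d$. This proves privacy. The endpoints of an edge $e\ne\theta$ lie in the same component of $G-\theta$ and contribute opposite terms. Hence only the terms of $\theta$ survive in a sum over a component.
\end{Proof}

Thus it suffices to deliver the sums of $x$ and $z$ over $\cU_\theta$ and $\cV_\theta$.

\subsection{The Shared State}

Assume $N\ge2t+2$. Let $d=1$ for even $N$ and $d=2$ for odd $N$.

\begin{lemma}\label{lem:groups}
There are a partition of $V$ into unions of trees $\cG_1,\ldots,\cG_b$, of sizes $n_i$, nonnegative integers $r_{ij}=r_{ji}$ for $i\ne j$, and sets $J_i\subseteq[b]\setminus\{i\}$ such that, for all $i$,
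\begin{align}\label{eq:links}
\sum_{j\ne i}r_{ij}=dn_i,\qquad d\le\sum_{j\in J_i}r_{ij}\le dn_i-d.
\end{align}
\end{lemma}

\begin{Proof}
Start with one group per tree. Merge the two smallest groups as long as their union has at most $N/2-1$ vertices. At the end, $2\le n_1\le\cdots\le n_b\le N/2-1$, so $b\ge3$. Also $2(n_1+n_2)\ge N-1$, that is,
\begin{align}\label{eq:merge}
n_3+\cdots+n_b\le n_1+n_2+1.
\end{align}
This excludes $b\ge5$.

If $b=3$, put $r_{ij}=d(N/2-n_l)$ for $\{i,j,l\}=[3]$. These are integers, each is at least $d$, and $r_{ij}+r_{il}=dn_i$. Any singleton serves as $J_i$.

If $b=4$, then \eqref{eq:merge} gives $n_2=n_3$ and $n_4-n_1\le1$. By parity, $n_4-n_1=d-1$. Put
\begin{align}
r_{12}=r_{13}&=1,&r_{14}&=dn_1-2,\\
r_{24}=r_{34}&=d,&r_{23}&=dn_2-d-1.
\end{align}
The equalities in \eqref{eq:links} hold, where for $i=4$ we use $2d-2=d(d-1)$. Take $J_1=\{2,\ldots,d+1\}$, $J_2=J_3=\{4\}$ and $J_4=\{2\}$. Each sum over $J_i$ is then $d$.
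\end{Proof}

The number $r_{ij}$ will be the number of maximally entangled pairs between $\cG_i$ and $\cG_j$. The next lemma spreads these pairs over the servers of each group. Every server indexes $d$ rows. For $d\times d$ matrices $\Omega_n$, we write $\Omega_\cD$ for the matrix obtained by stacking $\Omega_n$, $n\in\cD$.

\begin{lemma}\label{lem:matrices}
For infinitely many primes $p$, there are matrices $O_{ij}\in\F_p^{dn_i\times r_{ij}}$ with the following properties.
\begin{enumerate}
\item Each square matrix $O_i=[O_{ij}]_{j\ne i}$ satisfies $O_i^\top O_i=I$.
\item Let $\theta$ be any edge, lying in $\cG_i$, and put $\cU=\cU_\theta$ and $\cU'=\cG_i\setminus\cU$. There are $\Omega_n\in\GL_d(\F_p)$, $n\in V$, and $d\times d$ matrices $\Lambda$ and $K_j$ such that
\begin{align}
\sum_{j\in J_i}O_{ij}O_{ij}^\top\Phi&=\begin{bmatrix}\Omega_\cU\Lambda\\\Omega_{\cU'}\end{bmatrix},\label{eq:align}\\
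O_{ji}O_{ij}^\top\Phi&=\Omega_{\cG_j}K_j,\qquad j\ne i.\label{eq:helper}
\end{align}
Here $\Phi=\left[\begin{smallmatrix}\Omega_\cU\\0\end{smallmatrix}\right]$, and the rows of $\cU$ are displayed above those of $\cU'$.
\end{enumerate}
\end{lemma}

\begin{Proof}
We first work over $\mathbb R$. Draw the $O_i$ independently from the Haar measures on the orthogonal groups. As there are finitely many edges, it is enough to show that property~2 holds almost surely for a fixed $\theta$.

\emph{Solving the equations.} The matrix $P=\sum_{j\in J_i}O_{ij}O_{ij}^\top$ is the orthogonal projection onto a uniformly random subspace of some dimension $r$ with $d\le r\le dn_i-d$. Split it into blocks $P_{11},P_{12},P_{21},P_{22}$ according to $\cU,\cU'$.

Almost surely, $\operatorname{rank}P_{21}\ge d$. To see this, take coordinate vectors $e_1,\ldots,e_d$ in $\cU$ and $e_1',\ldots,e_d'$ in $\cU'$. For the subspace spanned by the $e_s+e_s'$ and $r-d$ other coordinate vectors, the corresponding minor of $P_{21}$ is $2^{-d}$. This minor is thus a nonzero real-analytic function on the connected Grassmannian, and it vanishes only on a null set.

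From $P^2=P$ we obtain $P_{11}-P_{11}^2=P_{21}^\top P_{21}$. Hence the symmetric matrix $P_{11}$ has $d$ orthonormal eigenvectors with eigenvalues outside $\{0,1\}$. Let them be the columns of $\Omega_\cU$, let $\Lambda$ be the diagonal matrix of their eigenvalues, and put $\Omega_{\cU'}=P_{21}\Omega_\cU$. Then \eqref{eq:align} holds, and $\Omega_{\cU'}$ has rank $d$ because $\Omega_{\cU'}^\top\Omega_{\cU'}=\Lambda-\Lambda^2$. For $j\ne i$, let the columns of $\Omega_{\cG_j}$ be a basis of a $d$-dimensional space containing the $d$ columns of $O_{ji}O_{ij}^\top\Phi$. Then \eqref{eq:helper} holds for some $K_j$.

\emph{Making every block invertible.} Take further independent Haar orthogonal matrices $H,H',H_j$. Replace $O_i$ by $\operatorname{diag}(H,H')O_i$ and $O_j$ by $H_jO_j$ for $j\ne i$. This does not change the distribution of $(O_1,\ldots,O_b)$. Equations \eqref{eq:align} and \eqref{eq:helper} now hold with $H\Omega_\cU$, $H'\Omega_{\cU'}$ and $H_j\Omega_{\cG_j}$. Each of these has a uniformly random $d$-dimensional column space, so almost surely all its $d\times d$ blocks are invertible. This proves the real version of the lemma.

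\emph{Passing to $\F_p$.} Introduce an unknown for each $(\det\Omega_n)^{-1}$. Properties 1 and~2, for all $\theta$ together, become a finite system of polynomial equations with integer coefficients. It has a real solution, so by the Nullstellensatz it has a solution in a number field. That solution lies in $\mathbb Z[\alpha,1/D]$ for an algebraic integer $\alpha$ and a positive integer $D$. Like every nonconstant integer polynomial, the minimal polynomial of $\alpha$ has a root modulo infinitely many primes $p$. Each such $p\nmid D$ gives a ring homomorphism $\mathbb Z[\alpha,1/D]\to\F_p$, and hence a solution over $\F_p$.
\end{Proof}

Let $\cC\subseteq\F_p^{dN}$ be spanned by the vectors equal to $O_{ij}\xi$ on $\cG_i$, to $O_{ji}\xi$ on $\cG_j$, and to zero elsewhere, for all $i\ne j$ and $\xi\in\F_p^{r_{ij}}$. By property~1, changing the sign of such a vector on $\cG_j$ gives a vector in $\cC^\perp$. The servers share the state of $\cC$, which does not depend on $\theta$. Server $n$ applies the input $(M_nx_n,M_nz_n)$ to its $d$ qudits and sends them.

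\subsection{Decoding}

Let $\theta$ lie in $\cG_i$. The user takes the matrices of Lemma~\ref{lem:matrices} for this edge and chooses $M_n=(\Omega_n^\top)^{-1}$. For $J\subseteq[b]\setminus\{i\}$, let $F_J$ be the $dN\times d$ matrix equal to $\sum_{j\in J}O_{ij}O_{ij}^\top\Phi$ on $\cG_i$, to $O_{ji}O_{ij}^\top\Phi$ on $\cG_j$ for $j\in J$, and to zero elsewhere. Its columns lie in $\cC$. By Lemma~\ref{lem:box}, the user learns $y_J=F_J^\top(M_nx_n)_{n\in V}$.

By \eqref{eq:helper} and Lemma~\ref{lem:cuts}, a group $\cG_j$ with $j\in J$ contributes $K_j^\top x(\cG_j)=0$ to $y_J$. Also $x(\cU')=x(\cV_\theta)$. Using $O_iO_i^\top=I$ and \eqref{eq:align}, respectively, we get
\begin{align}
y_{[b]\setminus\{i\}}&=x(\cU_\theta),\\
y_{J_i}&=\Lambda^\top x(\cU_\theta)+x(\cV_\theta).
\end{align}
These determine $W_\theta'$. Changing the sign of $F_J$ outside $\cG_i$ puts its columns in $\cC^\perp$, and the same computation gives $W_\theta''$. The user recovers $4d$ symbols from $dN$ qudits of dimension $p$, so the rate is $4/N$. Privacy follows from Lemma~\ref{lem:cuts}.

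\section{Illustrative Example}\label{sec:example}

Take $G=K_2\sqcup P_3\sqcup P_3$, with edges $(1,2)$, $(3,4)$, $(4,5)$, $(6,7)$, $(7,8)$. Here $N=8=2t+2$, $d=1$, $r_{12}=r_{13}=1$ and $r_{23}=2$. With unnormalized vectors, the construction works for every prime $p\ge5$. Let $\phi$ range over the vectors in $\F_p^3$ whose entries sum to zero. The space $\cC$ is spanned by
\begin{align}
f_1&=(1,1\mid1,1,1\mid0,0,0),\\
f_2&=(1,-1\mid0,0,0\mid1,1,1),\\
f_\phi&=(0,0\mid\phi\mid\phi),
\end{align}
and $\cC^\perp$ is spanned by
\begin{align}
g_1&=(3,3\mid-2,-2,-2\mid0,0,0),\\
g_2&=(3,-3\mid0,0,0\mid-2,-2,-2),\\
g_\phi&=(0,0\mid\phi\mid-\phi).
\end{align}
Write $R_\theta W_\theta'=(a,b)^\top$ and $R_\theta W_\theta''=(a',b')^\top$.

For $\theta=(1,2)$, all precoders are $1$. The vectors $f_1,f_2,g_1,g_2$ give
\begin{align}
(a+b,\ a-b,\ 3a'+3b',\ 3a'-3b').
\end{align}
For $\theta=(3,4)$, take $\phi=(2,-1,-1)$ and $(M_6,M_7,M_8)=(\frac12,-1,-1)$, with the other precoders equal to $1$. The vectors $f_1,f_\phi,g_1,g_\phi$ give
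\begin{align}
(a+b,\ 2a-b,\ -2a'-2b',\ 2a'-b').
\end{align}
In both cases all four symbols are determined. The edge $(4,5)$ is symmetric to $(3,4)$. For the last two edges the paths exchange roles, with $f_2,g_2$ in place of $f_1,g_1$ and with $M_2=-1$. The rate is $4/8$, compared with $3/8$ in \cite{NU}.

\section{Scheme for Theorem~\ref{thm:all}}\label{sec:all}

This scheme does not rely on other trees. It exchanges a combination of the rows of a matrix for a combination of its columns, which the servers can compute locally. A similar use of symmetry appears in product-matrix codes \cite{RSK}. We also use the additive query mask of \cite{chor}, and idle qudits that restore orthogonality as in \cite{BDH,Hu2025}. An idle qudit is transmitted with zero input.

\subsection{Queries and Encoding}

Let $p>m$ be a prime, and use Section~\ref{sec:queries} with $d=k$ and $M_n=I$. Without regard to $G$, divide the servers into $m$ teams of size $k$ and $h$ remaining servers. For team $j\in[m]$, let $\mathsf X_j$ and $\mathsf Z_j$ be the $k\times k$ matrices whose rows are the $x_n^\top$ and the $z_n^\top$ of its members. Let $a_j\in\F_p^k$ be the restriction of $\one_{\cU_\theta}$ to the team.

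The user draws a uniform $r\in\F_p^k$ and also sends $a_j+r$ to each member of team $j$. This vector is uniform and independent of the rest of the query, so privacy is preserved. The shared state is a product of three parts.

\emph{Matrix part.} There are $m+1$ arrays of $k\times k$ qudits. Array $0$ is idle and is held by one server. Array $j\in[m]$ is held by team $j$, one row per member, and has input $(\mathsf X_j,\mathsf Z_j)$. Below, $S,S_j$ range over symmetric matrices and $K,K_j$ over skew-symmetric matrices. These two kinds are orthogonal under the entrywise inner product, since $p$ is odd. We use the state of
\begin{align}
\cC&=\Big\{(S_j+K)_{j=0}^m:\ \textstyle\sum_{j=0}^mS_j=0\Big\},
\end{align}
for which
\begin{align}
\cC^\perp&\supseteq\Big\{(K_j+S)_{j=0}^m:\ \textstyle\sum_{j=0}^mK_j=0\Big\}.
\end{align}
The matrices $S_j,K_j$ with $j\ge1$ are unconstrained, and array $0$ has zero input. By Lemma~\ref{lem:box}, the user learns each $\mathsf X_j+\mathsf X_j^\top$ and each $\mathsf Z_j-\mathsf Z_j^\top$. It also learns the skew-symmetric part of $\mathsf X=\sum_{j=1}^m\mathsf X_j$ and the symmetric part of $\mathsf Z=\sum_{j=1}^m\mathsf Z_j$. Hence it knows $\mathsf X$ and $\mathsf Z$.

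\emph{Check part.} For each $i\in[k]$, the $i$th members of the $m$ teams share the state of the span of the all-ones vector in $\F_p^m$. The dual space contains $\lambda=(1,\ldots,1,1-m)$, which has no zero entry. The $i$th member of team $j$ inputs the $i$th entries of $\mathsf X_j(a_j+r)$ and $\lambda_j^{-1}\mathsf Z_j(a_j+r)$, which it computes from its own rows. The user learns
\begin{align}
y=\sum_{j}\mathsf X_j(a_j+r),\qquad y'=\sum_j\mathsf Z_j(a_j+r).
\end{align}

\emph{Remaining servers.} Each of them sends $x_n$ and $z_n$ in the computational basis of $2k$ unentangled qudits.

\subsection{Decoding}

The contributions of the teams to $x(\cU_\theta)$ and $z(\cU_\theta)$ are
\begin{align}
\sum_j\mathsf X_j^\top a_j&=\sum_j(\mathsf X_j+\mathsf X_j^\top)a_j-y+\mathsf Xr,\\
\sum_j\mathsf Z_j^\top a_j&=y'-\mathsf Zr-\sum_j(\mathsf Z_j-\mathsf Z_j^\top)a_j,
\end{align}
and the user knows both right-hand sides. The contributions of the teams to $x(V)$ and $z(V)$ are the sums of the rows of $\mathsf X$ and of $\mathsf Z$. After adding the terms of the remaining servers, the user computes $x(\cV_\theta)=x(V)-x(\cU_\theta)$, and likewise for $z$. Lemma~\ref{lem:cuts} then gives all $4k$ symbols of $W_\theta$.

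The number of qudits is
\begin{align}
(m+1)k^2+mk+2kh=k(N+m+k+h),
\end{align}
and each of them is transmitted. Run the scheme $N$ times, on separate parts of the messages and with independent randomness, while shifting the roles of the servers cyclically. Every server then holds and sends the same number of qudits, which we regard as one larger qudit. Thus \eqref{eq:budget} holds, and \eqref{eq:all} follows.

For $k=\lfloor\sqrt N\rfloor$ and $m=\lfloor N/k\rfloor\ge2$, we have $m+k\le N/k+k\le2\sqrt N+1$ and $h\le\sqrt N-1$. For $N\ge62$, $k=6$ and $h\le5$, we have $m+k+h\le(N+61)/6<N/3$. These give the last two claims of Theorem~\ref{thm:all}.

\section{Scheme for Theorem~\ref{thm:free}}\label{sec:free}

Now each server holds several qudits, and its query selects the subsystem that it sends. Let $p>N$ be a prime, and use Section~\ref{sec:queries} with $d=1$ and $M_n=1$.

Suppose first that $c\ge4$. Partition $V$ into four nonempty unions of trees $\cG_1,\ldots,\cG_4$, of sizes $n_i$. Put $\cL=\cG_1\cup\cG_2$ and $\cR=\cG_3\cup\cG_4$. A server in $\cL$ holds $m_\cL=|\cR|-2$ qudits, and a server in $\cR$ holds $m_\cR=|\cL|-2$ qudits.

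Let $D_\cL\subseteq\F_p^\cL\otimes\F_p^{m_\cL}$ consist of the tuples $(w_n)_{n\in\cL}$ with $w(\cG_1)=w(\cG_2)=0$, and define $D_\cR$ in the same way. Both spaces have dimension $m_\cL m_\cR$. The dot product is nondegenerate on both, since $p\nmid n_i$. We can therefore fix linear isomorphisms $\Pi,\Pi':D_\cL\to D_\cR$ with
\begin{align}
\Pi w\cdot\Pi'w'=-w\cdot w'\qquad\text{for all }w,w'\in D_\cL.
\end{align}
Put $\lambda_n=(-1)^i/n_i$ for $n\in\cG_i$, and let $\lambda_\cL,\lambda_\cR$ be the restrictions of $\lambda$ to the two sides. The servers share the state of
\begin{align}
\cC=\{(w+\one_\cL\otimes\phi,\ \Pi w+\one_\cR\otimes r)\},
\end{align}
for which
\begin{align}
\cC^\perp\supseteq\{(w+\lambda_\cL\otimes\gamma,\ \Pi'w+\lambda_\cR\otimes s)\}.
\end{align}
Here $w\in D_\cL$, $\phi,\gamma\in\F_p^{m_\cL}$ and $r,s\in\F_p^{m_\cR}$ are arbitrary.

\subsection{Queries and Encoding}

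Let $\theta$ lie in $\cG_1$. The other cases are symmetric, with the inverses of $\Pi,\Pi'$ used when $\theta$ lies in $\cR$. Put
\begin{align}
a=\one_{\cU_\theta}-\frac{|\cU_\theta|}{n_1}\one_{\cG_1}\in\F_p^\cL.
\end{align}
The user draws $\phi,\gamma,r,s$ independently and uniformly. It adds to the query of server $n$ a pair $(\phi_n,\gamma_n)$. For $n\in\cL$ this pair is $(\phi,\gamma)$, and for $n\in\cR$ it is
\begin{align}
\phi_n=[\Pi(a\otimes\phi)]_n+r,\quad\gamma_n=[\Pi'(a\otimes\gamma)]_n+\lambda_ns.
\end{align}
Each pair is uniform and independent of the rest of the query, whatever the request. Hence the scheme is perfectly private.

Let $\eta_n=\phi_n\cdot\gamma_n$. If $\eta_n=0$, server $n$ sends $\ket0$ and the retrieval fails. This has probability at most $2/p$ for each server.

Otherwise, server $n$ forms a matrix $U_n$ whose first row is $\phi_n^\top$ and whose other rows are a basis of $\gamma_n^\perp$. It is invertible, and
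\begin{align}\label{eq:basis}
(U_n^\top)^{-1}\phi_n=e_1,\qquad U_n\gamma_n=\eta_ne_1,
\end{align}
where $e_1$ is the first coordinate vector. The server applies $\ket y\mapsto\ket{U_ny}$ to its share. It then applies the input $(x_n,z_n/\eta_n)$ to its first qudit and sends only that qudit.

\subsection{Decoding}

The changes of basis act blockwise on $\cC$ by $(U_n^\top)^{-1}$ and on $\cC^\perp$ by $U_n$. By \eqref{eq:basis} and Lemma~\ref{lem:box}, for scalars $\beta_n$, the user learns $\sum_n\beta_nx_n$ whenever $(\beta_n\phi_n)_n\in\cC$. Similarly, it learns $\sum_n\beta_nz_n$ whenever $(\beta_n\gamma_n)_n\in\cC^\perp$.

The choice $\beta=(\one_\cL,0)$ is admissible for $x$, and $\beta=(\lambda_\cL,0)$ is admissible for $z$. By Lemma~\ref{lem:cuts}, they reveal $x(\cG_1)$ and $z(\cG_1)$. The choice $\beta=(a,\one_\cR)$ is admissible for both. Since $x(\cR)=0$, it reveals
\begin{align}
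x(\cU_\theta)-\frac{|\cU_\theta|}{n_1}x(\cG_1),
\end{align}
and the same expression in $z$. As $x(\cG_1)=x(\cU_\theta)+x(\cV_\theta)$, and likewise for $z$, the user recovers $W_\theta$. The rate is $4/N$, and the error probability is at most $2N/p$, which tends to zero as $p\to\infty$.

\subsection{Arbitrary Forests}

For $N=2$, the only message is downloaded at rate $1$. For $N\ge3$, add four virtual servers $o_0,\ldots,o_3$ with $x_o=z_o=0$. Apply the scheme above with $\cG_1=V$, $\cG_2=\{o_0\}$, $\cG_3=\{o_1\}$ and $\cG_4=\{o_2,o_3\}$. Let three distinct real servers simulate $o_1,o_2,o_3$, and let any real server simulate $o_0$.

A real server now sees $(\phi,\gamma)$ and at most one pair from $\cR$. Because of the masks $r,s$, that pair is uniform and independent of $(\phi,\gamma)$, so privacy still holds. Four symbols are retrieved from $N+4$ qudits. Running the scheme $N$ times independently, with cyclically shifted hosts, equalizes the answer sizes. Letting $p\to\infty$ gives $C_Q^\star(G)\ge4/(N+4)$.

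\section{Proofs of the Upper Bounds}\label{sec:converse}

Consider any private scheme. All von Neumann entropies $S$ and mutual informations $I$ below are conditioned on the complete list of queries. An expression containing both answers and shares refers to the state in which the servers whose answers appear have encoded, while those whose shares appear have not. Let
\begin{align}
\ell=\min_\theta I(W_\theta;A_V),
\end{align}
each term being evaluated under the request $\theta$. If the error probability is at most $\epsilon\le\frac12$, then the Holevo bound and Fano's inequality give $\ell\ge(1-\epsilon)L-h_2(\epsilon)$, where $h_2$ is the binary entropy. Hence it suffices to bound $\ell$.

We use strong subadditivity, data processing, the bounds $|S(A|B)|\le S(A)\le\log\dim A$, and weak monotonicity, $S(A|B)+S(A|C)\ge0$ \cite{nielsen-chuang}. All of them remain valid under conditioning on classical variables.

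Privacy enters in one way. An entropy that involves a single answer $A_x$, together with fixed shares and fixed messages, is the average of a function of $Q_x$ alone. It is therefore \emph{the same for every request}. For an edge $e=\{x,y\}$ and $\cO=V\setminus e$, this applies to
\begin{align}
s_x&=S(A_x|W),\\
\tau_{x,e}&=S(A_x|E_\cO W_{-e}),\\
\kappa_{x,e}&=-S(A_x|E_\cO W).
\end{align}
With $d_x=\log\dim A_x$, we have $\tau_{x,e}\le d_x$ and $\kappa_{x,e}\le s_x\le d_x$. The answers $A_\cO$ are produced from $E_\cO$ and $W_{-e}$, and $E_\cO$ is independent of $W$. Thus, under the request $e$,
\begin{align}
\ell&\le I(W_e;A_xA_\cO|W_{-e})+I(W_e;A_y|A_xA_\cO W_{-e})\nonumber\\
&\le I(W_e;A_xE_\cO|W_{-e})+d_y+s_y\nonumber\\
&=\tau_{x,e}+\kappa_{x,e}+d_y+s_y.\label{eq:edge}
\end{align}
In particular, we recover the cut-set bound used in \cite{NU},
\begin{align}\label{eq:cutset}
\ell\le2d_x+2d_y.
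\end{align}

Until Section~\ref{sec:matching}, all $d_x$ equal $1$. Then $\delta=4-\ell\ge0$, which proves $C_Q^\star(G)\le4/N$. Moreover, \eqref{eq:edge} gives
\begin{align}\label{eq:local}
s_x\ge1-\delta,\qquad\tau_{x,e}\ge1-\delta.
\end{align}

\begin{lemma}\label{lem:peel}
The following hold.
\begin{enumerate}
\item Let $\cD$ be a component of $G-\theta$ and let $v\in\cD$. Under the request $\theta$,
\begin{align}\label{eq:peel}
I(A_{\cD\setminus v};A_{V\setminus\cD}W_\theta)\le(|\cD|-1)\delta.
\end{align}
\item Let $\{u,v\}$ be an edge, let $\cD$ be the component of $v$ after its deletion, and let $\cY=V\setminus(\cD\cup\{u\})$. Under every request,
\begin{align}\label{eq:ent}
S(A_u|E_\cY W)\le-1+|\cD|\delta.
\end{align}
\item Let $T$ be a tree not containing $\theta$. Under the request $\theta$,
\begin{align}\label{eq:drop}
I(W_\theta;A_{V\setminus T})\ge2-|T|\delta.
\end{align}
\end{enumerate}
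\end{lemma}

\begin{Proof}
1) Let $e=\{x,y\}\ne\theta$ and $\cY\subseteq V\setminus e$. Then $A_\cY W_\theta$ can be produced from $E_{V\setminus e}W_{-e}$. By data processing and \eqref{eq:local},
\begin{align}\label{eq:step}
I(A_x;A_\cY W_\theta)\le1-\tau_{x,e}\le\delta.
\end{align}
Root $\cD$ at $v$, and order $\cD\setminus v$ so that each vertex precedes its parent. Expand the left side of \eqref{eq:peel} by the chain rule in this order. The term of $x$ is at most $I(A_x;A_\cY W_\theta)$, where $\cY$ consists of $V\setminus\cD$ and the earlier vertices. This set omits the parent of $x$, so \eqref{eq:step} bounds the term by $\delta$.

2) By privacy, we may take $\theta=\{u,v\}$. The answers $A_\cY A_{\cD\setminus v}$ are independent of $W_\theta$, and adding $A_v$ raises a mutual information by at most $2$. Hence
\begin{align}
2-\delta&\le I(W_\theta;A_u|A_\cY A_{\cD\setminus v})\nonumber\\
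&\le1-S(A_u|A_\cY A_{\cD\setminus v}W_\theta).
\end{align}
Removing $A_{\cD\setminus v}$ from the conditioning raises the last entropy by $I(A_u;A_{\cD\setminus v}|A_\cY W_\theta)$, which is at most $(|\cD|-1)\delta$ by \eqref{eq:peel}. Thus $S(A_u|A_\cY W_\theta)\le-1+|\cD|\delta$. Finally, $S(A_u|E_\cY W)\le S(A_u|A_\cY W_\theta)$ by data processing.

3) Fix $v\in T$. The chain rule and \eqref{eq:peel}, with $\cD=T$, give $4-\delta\le I(W_\theta;A_{V\setminus T})+(|T|-1)\delta+2$.
\end{Proof}

\subsection{One or Two Trees}

Let $c=1$. For a leaf $u$, the set $\cY$ in \eqref{eq:ent} is empty. Together with \eqref{eq:local}, this gives $1-\delta\le s_u\le-1+(N-1)\delta$, so
\begin{align}\label{eq:onetree}
\delta\ge2/N.
\end{align}

Let $c=2$, with tree sizes $t_1\le t_2$, and choose distinct leaves $u,w$ of $T_1$. By \eqref{eq:ent}, $S(A_w|E_{T_2}W)\le-1+(t_1-1)\delta$ under every request. Weak monotonicity then gives
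\begin{align}\label{eq:mono}
S(A_w|A_{T_1\setminus w}W)\ge1-(t_1-1)\delta.
\end{align}
Let $\theta$ be the edge at $u$. Expand $I(W_\theta;A_{T_1})$ in the order $A_u$, $A_{T_1\setminus\{u,w\}}$, $A_w$. By \eqref{eq:local}, \eqref{eq:peel} and \eqref{eq:mono}, the three terms are at most $\delta$, $(t_1-2)\delta$ and $(t_1-1)\delta$. By \eqref{eq:drop}, their sum is at least $2-t_2\delta$. Therefore
\begin{align}
\delta\ge\frac2{2t_1+t_2-2}\ge\frac4{3N}.
\end{align}
In both cases $\delta\ge4/(3N)$, and \eqref{eq:budget} was not used. This completes the proof of Theorem~\ref{thm:free}.

\subsection{Forests with a Large Tree}

Assume \eqref{eq:budget}. To prove \eqref{eq:strict}, we show that
\begin{align}\label{eq:goal}
(t^2+N)\delta\ge2t+2-N.
\end{align}
For $c=1$, this follows from \eqref{eq:onetree}. Let $c\ge2$, let $T$ be a tree with $t$ vertices, and put $\bar T=V\setminus T$.

Root $T$ at a leaf. For a non-root vertex $u$, let $\cY_u$ consist of $\bar T$ and the proper descendants of $u$. For the root, let $\cY_u=\bar T$. Apply \eqref{eq:ent} to the edge from $u$ to its parent, or to the only edge at the root. With data processing and \eqref{eq:local}, we get, for all $u\in T$,
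\begin{align}
I(E_u;E_{\cY_u})\ge I(A_u;E_{\cY_u}|W)\ge2-t\delta.
\end{align}
Order $T$ with descendants first. The chain rule and strong subadditivity give
\begin{align}
-S(E_{\bar T})&\le S(E_T|E_{\bar T})\le\sum_{u\in T}S(E_u|E_{\cY_u})\nonumber\\
&\le\sum_{u\in T}S(E_u)-2t+t^2\delta.
\end{align}
Since $\sum_nS(E_n)\le N$ by \eqref{eq:budget}, it follows that
\begin{align}\label{eq:tc}
\sum_{x\in\bar T}S(E_x)-S(E_{\bar T})\le N-2t+t^2\delta.
\end{align}
The left side is the relative entropy between the state of $E_{\bar T}$ and the product of its marginals. For fixed messages and queries, the local encodings cannot increase it. Hence the right side of \eqref{eq:tc} also bounds $\sum_{x\in\bar T}s_x-S(A_{\bar T}|W)$.

Now request an edge $\theta$ in $\bar T$. By \eqref{eq:drop} and \eqref{eq:local},
\begin{align}
2-t\delta&\le I(W_\theta;A_{\bar T})\le(N-t)-S(A_{\bar T}|W)\nonumber\\
&\le(N-t)\delta+N-2t+t^2\delta.
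\end{align}
This is \eqref{eq:goal}, and the proof of Theorem~\ref{thm:main} is complete.

\subsection{Matchings}\label{sec:matching}

Here the $d_n$ are arbitrary. Summing \eqref{eq:cutset} over the edges of $mK_2$ gives $m\ell\le2\sum_nd_n$, which is the required bound for $m\ge3$.

For $2K_2$, let servers $1,2$ store $W_1$ and servers $3,4$ store $W_2$. Each server lies on one edge, so we write $\tau_x$ and $\kappa_x$. Under the request for $W_1$,
\begin{align}
\ell\le{}&I(W_1;A_1A_2)+I(W_1;A_3|A_1A_2)\nonumber\\
&+I(W_1;A_4|A_1A_2A_3).
\end{align}
By weak monotonicity, $S(A_2|A_1W)\ge-S(A_2|E_3E_4W)=\kappa_2$. So the first term is at most $d_1+d_2-s_1-\kappa_2$. By data processing, $S(A_3|A_1A_2W_1)\ge\tau_3$, so the second term is at most $d_3-\tau_3$. The third is at most $2d_4$. Thus
\begin{align}\label{eq:2K2}
\ell\le d_1+d_2+d_3+2d_4-s_1-\kappa_2-\tau_3.
\end{align}
The same argument applies after relabeling the servers by any automorphism of $2K_2$, and these automorphisms act transitively on the servers. Let a bar denote the average over the four servers. Averaging \eqref{eq:2K2} and \eqref{eq:edge} over the automorphisms yields
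\begin{align}
\ell\le5\bar d-(\bar s+\bar\kappa+\bar\tau),\qquad\ell\le\bar d+(\bar s+\bar\kappa+\bar\tau).
\end{align}
Adding the two gives $\ell\le3\bar d=\frac34\sum_nd_n$. This completes the proof of Theorem~\ref{thm:matching}.

\end{document}
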